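# Difference-in-Differences with Decaying Interference: The Minimax Exponent for a Constant Direct Effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

Root-$n$ inference in difference-in-differences with a misspecified exposure mapping relies on parallel trends at the misspecified exposure. I ask what can be achieved when trends are parallel only given the whole assignment. The data are a cube of $n$ units from a stationary lattice of dimension $d\ge2$, with bounded outcomes, overlap, and an unknown assignment law. At distance $r$, interference decays like $e^{-ar}$ and the $\alpha$-mixing coefficients like $e^{-cr}$. Dependence between treatments, conditional on other treatments, decays like $e^{-br}$, where $b=0$ imposes nothing. For a constant direct effect, I show that the minimax absolute error is
$$\exp\{-(a+2b+o(1))\,r_n\},\qquad r_n=\tfrac12(2\log_2n)^{1/d}.$$
Thus no polynomial rate is attainable, $c$ does not enter the exponent, and $b$ enters twice. By contrast, the best exposure mapping of radius $K$ has worst-case bias $\exp\{-(a+b+o(1))K\}$. For heterogeneous direct effects, I determine the exponent up to a factor $2^{1/d}$.

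## 1 Introduction

A place-based policy reaches beyond the places that receive it, and researchers seldom know how. Xu (2023) develops doubly robust difference-in-differences (DID) estimators for this setting. Spillovers may come from any distance provided they decay, treatments may be spatially correlated provided they are $\alpha$-mixing, and the exposure mapping may be wrong. The estimator of the direct effect is nevertheless root-$n$ asymptotically normal.

That conclusion uses Xu's Assumption 3′, which requires parallel trends given the researcher's exposure mapping. As Xu notes, its plausibility depends on the true interference and on the assignment. If a unit's treatment is correlated with treatments that the mapping omits, their spillovers act as a confounder. Xu's Remark 1 writes the analogous bias of canonical DID as a spillover times a measure of assignment dependence. One might therefore hope to dispense with Assumption 3′ when both factors decay quickly, by letting the mapping grow with the population.

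In this paper, I determine how far this hope can be realized in a stationary lattice model with exponential decay. Let $a$ be the decay exponent of interference and $c$ that of $\alpha$-mixing. Let $b\ge0$ be the exponent at which treatments mix after conditioning on other treatments. There are three findings.

First, fast $\alpha$-mixing does not help. With $b=0$, the minimax error for a constant direct effect is $e^{-(a+o(1))r_n}$ for every $c$. Here $r_n$ is the radius at which a neighborhood has about $n^2$ treatment configurations. The lower bound comes from populations with no direct effect that cannot be distinguished from a coin-flip experiment with a positive effect and no interference.

Second, conditional mixing helps more than the product formula suggests. Adjusting for the full configuration within radius $r_n$ leaves a bias with exponent $a+b$. The minimax exponent is $a+2b$. It is attained by comparing units on many overlapping windows, most of which are not centered on the unit.

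Third, the lower bound applies to Xu's estimands with heterogeneous effects. For these, a doubly robust estimator attains the exponent $2^{-1/d}(a+2b)$. I do not determine the exact exponent in that case.

**Related Literature**: Approximate neighborhood interference is due to Leung (2022), and Sävje (2024) studies misspecified exposures in experiments. Forastiere et al. (2021), Leung (2024), and Owusu and Avila Márquez (2026) analyze the bias caused by interference together with dependent assignment. These are the closest results I know, and Proposition 3.1(ii) below is a product bound of their kind. They concern particular estimands and do not give the best accuracy over all estimators. Auerbach and Tabord-Meehan (2021) and Sato and Sugasawa (2026) adjust for the configuration centered on a unit. Kandiros et al. (2026) and Karwa and Airoldi (2026) develop minimax theory for experiments, where the design is known. Gao et al. (2026) prove that exposure mappings cannot be tested, using unit-specific outcome functions. Here all units share one outcome function.

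The random-sign mixture and the projection-kernel U-statistic come from Robins et al. (2008, 2009). Their rates for independent data depend on the sum of two regularity indices, whose analogue here would be $a+b$. The threshold of $n^2$ cells for homogeneous effects appears in Zeng et al. (2024). I also use the cluster expansion of Kikuchi (1951), a contraction argument in the style of Dobrushin (1968), and a device resembling superimposed codes (Kautz and Singleton, 1964). The new ingredients are a confounding assignment that mixes at any prescribed exponential rate, and an estimator that exploits the fact that all units' propensity scores come from one joint law.

## 2 Setup

### 2.1 Environment

Fix $d\ge2$ and give $\mathbb Z^d$ the maximum norm. Let $B_r=\{j:|j|\le r\}$ for integers $r\ge0$. A *box* is a product of integer intervals. For $w\in\{0,1\}^{\mathbb Z^d}$, write $w_\Lambda$ for its restriction to $\Lambda$ and $(T_iw)_j=w_{i+j}$ for its shift. Let $w^{(r)}$ equal $w$ on $B_r$ and zero elsewhere.

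Unit $i$ has treatment $W_i$, unobservables $U_i$, and potential outcomes $y_{it}(w)$ in periods $t=1,2$. There are no covariates. The researcher observes $(W_i,Y_{i1},Y_{i2})$ for $i\in D=\{1,\dots,L\}^d$, where $Y_{it}=y_{it}(W)$. Put $n=L^d$ and $Y_i=Y_{i2}-Y_{i1}$.

### 2.2 Estimands of Interest

An exposure mapping of radius $K$ is a function $G$ of $W_{B_K\setminus\{0\}}$. For $g$ in its range, Xu's expected direct effect on the treated becomes, under stationarity,
$$\tau^*(g)=E\big[y_{02}(1,W_{-0})-y_{02}(0,W_{-0})\mid W_0=1,\ G=g\big].$$
A constant $G$ gives the overall direct effect. When either set of working models is correct, Xu's doubly robust estimand is
$$\tau^{dr}(g)=E[Y_0\mid W_0=1,G=g]-E[Y_0\mid W_0=0,G=g].$$
Assumption 3′ says that $\tau^{dr}(g)=\tau^*(g)$. I do not impose it.

## 3 Identification

Fix $a,c>0$, $b\ge0$, $A\ge1$ and $\eta\in(0,1/2)$. Let $E_v$ denote expectation under a fixed version of the law of $U_0$ given $W=v$.

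**Assumption 1** (Stationarity and No Anticipation). The field $(W_i,U_i)$ is stationary. For all $w$, $y_{i1}(w)=Y_{i1}$ and $y_{i2}(w)-Y_{i1}=h(T_iw,U_i)$, where $|h|\le1$.

**Assumption 2** (Overlap). $\eta\le P(W_i=1\mid W_\Lambda)\le1-\eta$ for every finite $\Lambda\not\ni i$.

**Assumption 3** (Parallel Trends). If $w_0=0$, then $f(w)=E_vh(w,U_0)$ does not depend on $v$.

I extend $f$ to all $w$ by ignoring $w_0$. Assumption 3 implies parallel trends given any correctly specified exposure mapping.

**Assumption 4** (Approximate Neighborhood Interference). If $w=\tilde w$ on $B_r$, then $E_v|h(w,U_0)-h(\tilde w,U_0)|\le Ae^{-ar}$ for all $v$.

**Assumption 5** ($\alpha$-Mixing). If events $\mathcal E_1,\mathcal E_2$ are determined by $(W,U)$ on finite sets $\Lambda_1,\Lambda_2$ at distance $r$, then
$$|P(\mathcal E_1\cap\mathcal E_2)-P(\mathcal E_1)P(\mathcal E_2)|\le A(|\Lambda_1|+|\Lambda_2|)e^{-cr}.$$

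**Assumption 6** (Conditional Mixing). If $\Lambda\not\ni i$ is finite and $w=\tilde w$ on $\Lambda\cap(i+B_r)$, then
$$|P(W_i=1\mid W_\Lambda=w)-P(W_i=1\mid W_\Lambda=\tilde w)|\le Ae^{-br}.$$

Assumptions 2, 4 and 5 strengthen Xu's Assumptions 1, 5 and 6. Assumption 6 is a form of strong spatial mixing (see Weitz, 2006). It has no counterpart in Xu (2023) and is vacuous when $b=0$.

Let $\mathcal P$ be the class of populations satisfying Assumptions 1–6. Let $\mathcal P_{\rm const}$ be the subclass with a constant direct effect: for some $\tau$,
$$E_v\big[h((1,w_{-0}),U_0)-h((0,w_{-0}),U_0)\big]=\tau\quad\text{for all }v,w.$$
In this subclass $\tau^*(g)=\tau$ for every $G$ and $g$. Throughout, $\theta\in(0,0.1)$ is an arbitrary tolerance. All proofs are in Appendix A.

### 3.1 Misspecified Exposure Mapping

**Proposition 3.1.** *(i) For all large $K$, there is a population in $\mathcal P_{\rm const}$ with $\tau=0$ in which $\tau^{dr}(g)\ge e^{-(a+b+\theta)K}$ for every $G$ of radius $K$ and every $g$.*

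*(ii) If $G=W_{B_K\setminus\{0\}}$, then $|\tau^{dr}(g)-\tau^*(g)|\le A^2\eta^{-2}e^{-(a+b)K}$ throughout $\mathcal P$.*

The best mapping of a given radius therefore has bias exponent $a+b$, whatever the value of $c$.

### 3.2 Pre-trends and Other Diagnostics

The next result shows that a bias far larger than $n^{-1/2}$ can be invisible.

**Proposition 3.2.** *Let $R$ be the smallest integer with $(1-3\theta)|B_R|\ge(2+\theta)\log_2n$. For large $n$, $\mathcal P_{\rm const}$ contains a population $P_0$ and a finite family $\{P_\xi\}$ with these properties.*

*(i) Under $P_0$, treatments are independent fair coins, there is no interference, and $\tau=e^{-(a+2b+\theta)R}$.*

*(ii) Under each $P_\xi$, no unit's outcome depends on its own treatment.*

*(iii) For $K<R$, the law of $(Y_0,W_{B_K})$ is the same under $P_0$ and every $P_\xi$.*

*(iv) The total variation distance between the laws of the data under $P_0$ and under the uniform mixture of the $P_\xi$ tends to zero.*

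By (iii), every exposure mapping of radius below $R$ has the same propensity scores and outcome regressions as in the experiment. Knowing these functions would not help. One may also append any number of pre-treatment periods with independent outcomes of a common law, so a pre-trend test cannot separate the populations either.

None of this contradicts Xu's limit theorem. Under $P_\xi$, Assumption 3′ fails by an undetectable amount.

## 4 Asymptotic Properties of the Optimal Estimator

Let $S=\lceil\log^2n\rceil$. Let $\mathcal Q$ be the set of laws on $\{0,1\}^{B_S}$ that satisfy Assumptions 2 and 6 for sites and sets inside $B_S$. It is compact and contains the law $p$ of $W_{B_S}$. For $q\in\mathcal Q$, let $q_\Lambda(x)$ be the probability of the pattern $x_\Lambda$.

I write $x\lesssim y$ if $x\le C(\log n)^Cy$. Here $C$ is a generic constant that does not depend on $n$ or on the population.

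**Lemma 4.1.** *For each box $\Lambda\subseteq B_S$ and integer $k\ge1$, there are numbers $\gamma_Q$, indexed by the boxes $Q\subseteq\Lambda$ of diameter at most $k$, such that $\sum_Q|\gamma_Q|\lesssim1$ and*
$$\max_x\Big|\log q_\Lambda(x)-\sum_Q\gamma_Q\log q_Q(x)\Big|\lesssim e^{-bk}\qquad\text{for all }q\in\mathcal Q.$$

This lemma is the source of the factor two. Truncating a propensity score to accuracy $e^{-2bR}$ requires the ball of radius $2R$. The lemma reaches that accuracy with a sum of functions of translates of the ball of radius $R$.

For $b>0$, the estimator is built in three steps. Let $R$ be the largest integer with $|B_R|\le(2-\theta)\log_2n$, and put
$$k=\lceil4R/3\rceil,\qquad t=\lceil2bR/(3a)\rceil.$$

1. **Windows.** Choose disjoint sets $I_1,I_2,I_3$ of $N$ units each, with $N$ as large as possible. The chosen units must be at mutual distance at least $\log^{2d+1}n$ and satisfy $i+B_S\subseteq D$. Then $n\lesssim N$. Put $X_i=(T_iW)_{B_S}$, and randomly round $Y_i$ to $\tilde Y_i\in\{-1,1\}$ with mean $Y_i$.

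2. **Assignment law.** Let $\hat p$ be the empirical law of $X_i$ over $I_1$. Choose $q\in\mathcal Q$ to minimize $\max_{Q,x}|q_Q(x)^{1/2}-\hat p_Q(x)^{1/2}|$, where $Q\subseteq B_S$ ranges over boxes of diameter at most $k$. Let
$$\mathcal A=\{x:q_Q(x)\ge n^{-1+\theta/2}\text{ for all these }Q\}.$$

3. **Pair comparisons.** Write $x=(x_0,x')$, let $\mu$ be the law of $x'$ under $q$, and set $\omega(x)=1\{x\in\mathcal A\}\,\mu(x')/q(x)$. Let $V$ be the span of the functions of $x'$ that depend only on $(j+B_R)\setminus\{0\}$ for some $j\in B_t$. Let $\Pi$ denote both the orthogonal projection onto $V$ in $L^2(\mu)$ and its kernel. Define
$$\hat\tau=\frac{\sum_{i\in I_2}\sum_{j\in I_3}\lambda_{ij}(\tilde Y_i-\tilde Y_j)}{\sum_{i\in I_2}\sum_{j\in I_3}\lambda_{ij}},\qquad \lambda_{ij}=W_i(1-W_j)\,\omega(X_i)\,\omega(X_j)\,\Pi(X_i',X_j').\tag{1}$$

For $b=0$, omit step 2 and use $\lambda_{ij}=W_i(1-W_j)1\{X_i=X_j\text{ on }B_R\setminus\{0\}\}$. All estimators are truncated to $[-2,2]$ and set to zero when the denominator vanishes. Averaging over the rounding gives a nonrandomized estimator with no larger risk.

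**Theorem 4.2.** *For every $d\ge2$, $a,c>0$ and $b\ge0$, with the infimum over all estimators,*
$$\inf_{\hat\tau}\sup_{\mathcal P_{\rm const}}E|\hat\tau-\tau|=\exp\{-(a+2b+o(1))r_n\},\qquad r_n=\tfrac12(2\log_2n)^{1/d}.$$
*The estimator (1) satisfies $\sup_{\mathcal P_{\rm const}}E|\hat\tau-\tau|\lesssim e^{-(a+2b)R}$.*

**Theorem 4.3.** *For the same parameters, and for any fixed exposure mapping $G$ of finite radius and level $g$,*
$$e^{-(a+2b+o(1))r_n}\le\inf_{\hat\tau}\sup_{\mathcal P}E|\hat\tau-\tau^*(g)|\le e^{-(2^{-1/d}(a+2b)+o(1))r_n}.$$

**Remark 1.** Since $r_n=o(\log n)$, both risks eventually exceed every negative power of $n$. The lower bound uses only binary outcomes and i.i.d. unobservables independent of the assignment. It remains valid if every treatment that affects an observed outcome is observed.

**Remark 2.** The estimator (1) uses the constants $a,b,A,\eta$ and discards most units. Its purpose is to establish the exponent, and I make no claim about its finite-sample performance.

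## 5 Conclusion

In a stationary lattice model, parallel trends at a misspecified exposure cannot be replaced by exponential decay of interference and of assignment dependence without losing every polynomial rate. The attainable accuracy depends on conditional mixing of the assignment, and the $\alpha$-mixing exponent drops out. For a constant direct effect the minimax exponent is $a+2b$. The exact exponent under heterogeneous effects, and adaptation to unknown $a$ and $b$, remain open.

## References

Auerbach, E. and Tabord-Meehan, M. (2021). The local approach to causal inference under network interference. arXiv:2105.03810.

Dobrushin, R. L. (1968). The description of a random field by means of conditional probabilities and conditions of its regularity. *Theory of Probability and Its Applications* 13, 197–224.

Forastiere, L., Airoldi, E. M. and Mealli, F. (2021). Identification and estimation of treatment and interference effects in observational studies on networks. *Journal of the American Statistical Association* 116, 901–918.

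Gao, C., Harshaw, C., Sävje, F. and Wang, Y. (2026). On the impossibility of specification testing of interference models based on exposure mappings. arXiv:2605.09726.

Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Kautz, W. H. and Singleton, R. C. (1964). Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory* 10, 363–377.

Kikuchi, R. (1951). A theory of cooperative phenomena. *Physical Review* 81, 988–1003.

Leung, M. P. (2022). Causal inference under approximate neighborhood interference. *Econometrica* 90, 267–293.

Leung, M. P. (2024). Identifying treatment and spillover effects using exposure contrasts. arXiv:2403.08183.

Owusu, J. and Avila Márquez, M. (2026). Causal identification under interference: The role of treatment assignment independence. arXiv:2604.22532.

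Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Sato, A. and Sugasawa, S. (2026). Difference-in-differences under local dependence on networks. arXiv:2602.01631.

Sävje, F. (2024). Causal inference with misspecified exposure mappings: Separating definitions and assumptions. *Biometrika* 111, 1–15.

Weitz, D. (2006). Counting independent sets up to the tree threshold. *Proceedings of STOC*, 140–149.

Xu, R. (2023). Difference-in-differences with interference. arXiv:2306.12003.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

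## Appendix A: Proofs

### A.1 The examples

Let $\nu$ be the law of independent fair coins. Put $\sigma_j=2w_j-1$, $z=(R,\dots,R)$ and $m=\lceil\log R\rceil$. In this subsection, $k$ is a fixed integer larger than $30c/\theta$.

**Lemma A.1.** *For large $R$, there are disjoint $J,F\subseteq B_R$ with $\{0,z,-z\}\subseteq J$ and $|F|\ge(1-3\theta)|B_R|$ that have the following property. For every cube $Q\subseteq B_R$ with $m^d$ sites and every $H\subseteq B_{2R}\setminus\{0\}$ with $|H|\le k$, some $j\in Q\cap J$ satisfies $(j-H)\cap(J\cup F)=\emptyset$.*

**Proof.** Independently label the sites of $\mathbb Z^d$ parity, blank or free, with probabilities $\theta$, $\theta$ and $1-2\theta$. Let $J$ and $F$ be the parity and free sites in $B_R$.

Given $(Q,H)$, greedily select at least $m^d/(k+1)^2$ sites $j\in Q$ whose sets $\{j\}\cup(j-H)$ are disjoint. With probability at least $\theta^{k+1}$, independently across these sites, $j$ is parity and all of $j-H$ is blank. So the property fails for $(Q,H)$ with probability at most $\exp\{-\theta^{k+1}m^d/(k+1)^2\}$.

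The number of pairs $(Q,H)$ is polynomial in $R$, and $m^d\ge\log^2R$. Hence the property and the bound on $|F|$ hold with probability tending to one. Finally, $\{0,z,-z\}\subseteq J$ has probability $\theta^3$. ∎

For $\xi:\{0,1\}^F\to\{-1,1\}$, define
$$\phi_i(w)=\xi\big((T_iw)_F\big)\prod_{j\in J}\sigma_{i+j},\qquad\phi_I=\prod_{i\in I}\phi_i,\qquad\varepsilon=e^{-(2b+\theta)R}.$$
The function $\phi_i$ depends only on the *block* $i+B_R$.

Call a function *odd in $j$* if flipping $w_j$ changes its sign. If a function is odd in a site outside $\Lambda$, its $\nu$-conditional mean given $w_\Lambda$ is zero. Let $I$ be finite and nonempty, with lexicographically largest and smallest elements $i^+$ and $i^-$. Each of $i^++z$ and $i^--z$ lies in only one block of $I$, so
$$\phi_I\text{ is odd in }i^++z\text{ and in }i^--z.\tag{A.1}$$

**Lemma A.2.** *For large $R$ and every $\xi$, there is a stationary law of $W$ that satisfies Assumptions 2, 5 and 6 when the $U_i$ are i.i.d. and independent of $W$. It also has these properties.*

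*(i) If $M\supseteq\Lambda+B_{(2l+1)R}$ is finite, the law of $W_\Lambda$ is within total variation distance $|\Lambda||B_R|2^{-l}$ of its law under the $\nu$-density $\prod_{i\in M}(1+\varepsilon\phi_i)$.*

*(ii) $E[\phi_i(W)\mid W_{B_K}]=\varepsilon$ if the first coordinate of $i$ exceeds $K-R$.*

*(iii) $W_{B_K}$ is uniform if $K<R$.*

**Proof.** *Construction.* Let $Z$ contain each site independently with probability $\varepsilon$, and join two points of $Z$ if their blocks intersect. A self-avoiding path of $l$ steps in $Z$ starts at a given site with probability at most $(\varepsilon|B_{2R}|)^l\le2^{-l}$. Hence all components are finite almost surely.

Given $Z$, draw $W$ independently across components. On the union of the blocks of a component $I$, use the $\nu$-density $\prod_{i\in I}(1+\phi_i)$, which integrates to one by (A.1). Use fair coins elsewhere. The resulting law is stationary. Given $Z$, the density of $W_\Lambda$ is
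$$\sum_{I\subseteq Z\text{ finite}}E_\nu[\phi_I\mid w_\Lambda],\tag{A.2}$$
where only finitely many terms are nonzero.

*Properties (i)–(iii).* Replacing $Z$ by $Z\cap M$ and averaging over $Z$ gives the density in (i). The replacement leaves (A.2) unchanged unless a component meets both $\Lambda+B_R$ and the complement of $M$. The path bound proves (i).

It now suffices to check (ii) and (iii) under the density in (i), for large $M$. Note that $(\phi_i-\varepsilon)(1+\varepsilon\phi_i)=(1-\varepsilon^2)\phi_i$. So $\phi_i-\varepsilon$ times the density is a combination of functions $\phi_I$ with $i\in I$. Each is odd in $i^++z\notin B_K$, which gives (ii). For (iii), the two sites in (A.1) are at distance at least $2R$, so they cannot both lie in $B_K$.

*Assumption 2.* Under the density in (i) with $M\supseteq B_R$, the probability that $W_0=1$ given all other treatments is a function $\pi$ of $W_{B_{2R}\setminus\{0\}}$ that does not depend on $M$. By (i), the same holds for the stationary law. The log odds of $\pi$ are at most $|B_R|\log\frac{1+\varepsilon}{1-\varepsilon}$ in absolute value. Thus $|\pi-\frac12|\le\varepsilon|B_R|\to0$.

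*Assumption 6.* Let $\beta(r)$ be the supremum of the left side of that assumption. Since $P(W_0=1\mid W_\Lambda)=E[\pi\mid W_\Lambda]$, we have $\beta(r)\le2\varepsilon|B_R|$.

For $r\ge2R$, couple the two conditional laws of $W_{B_{2R}\setminus\{0\}}$ one site at a time. By stationarity, each step fails with probability at most $\beta(r-2R)$. Therefore $\beta(r)\le2\varepsilon|B_R||B_{2R}|\,\beta(r-2R)$. For large $R$ this factor is at most $e^{-2bR}$, so
$$\beta(r)\le e^{-2bR(\lfloor r/2R\rfloor+1)}\le e^{-br}.$$

*Assumption 5.* Let $\Lambda=\Lambda_1\cup\Lambda_2$ and $r\ge1$. It suffices to find a law of $W_\Lambda$, within total variation distance $|\Lambda|e^{-cr}/3$ of the true one, under which $W_{\Lambda_1}$ and $W_{\Lambda_2}$ are independent. If $r<6m$, take $\nu$. The distance is at most $|\Lambda||B_R|\varepsilon$, which is small enough because $m=O(\log R)$.

If $r\ge6m$, replace $Z$ by the set $Z'$ of its points whose blocks lie entirely within distance $r/3$ of $\Lambda$. Each such block lies wholly in one of the two disjoint $r/3$-neighborhoods of $\Lambda_1$ and $\Lambda_2$. The replacement therefore gives independence.

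It changes (A.2) only if $E_\nu[\phi_I\mid w_\Lambda]\not\equiv0$ for some finite $I\subseteq Z$ with $I\not\subseteq Z'$. This conditional mean factors over the components of $I$, so we may take $I$ connected. The union of its blocks then meets $\Lambda$ and contains a site farther than $r/3$ from $\Lambda$.

Call a site $x$ *crowded* if $|Z\cap(x+B_{2R})|>k$. I claim that every site $x$ of this union at distance at least $m$ from $\Lambda$ is crowded. Choose $i\in I$ and a cube $Q$ of $m^d$ sites with $x\in Q\subseteq i+B_R$. Then $Q\cap\Lambda=\emptyset$. If $x$ is not crowded, at most $k$ blocks of $I$ meet $Q$. Apply Lemma A.1 to $Q-i$ and the offsets of the other such blocks from $i$. This gives a site of $Q$ in which $\phi_i$ is odd and on which no other factor of $\phi_I$ depends. Then $E_\nu[\phi_I\mid w_\Lambda]\equiv0$, a contradiction.

Consequently, there is a path of crowded sites, with steps of length one, that starts at distance $m$ from $\Lambda$ and ends more than $r/6$ from its start. Let $x_1$ be its first site. Let $x_{j+1}$ be the site following its last visit to $x_j+B_{4R}$. This produces at least $l=\lceil r/(30R)\rceil$ sites, with consecutive distances $4R+1$ and mutual distances above $4R$.

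For any fixed sequence of this kind, the sites are crowded independently, each with probability at most $(\varepsilon|B_{2R}|)^k$. Counting sequences bounds the total variation distance by
$$|\Lambda|\big[|B_{5R}|(\varepsilon|B_{2R}|)^k\big]^l.$$
Since $k\theta>30c$, the bracket is at most $e^{-30cR}/3$ for large $R$. This gives the required bound. ∎

In the next two proofs, $Y_{i1}=0$ and the $U_i$ are i.i.d. uniform on $[-1,1]$, independent of $W$. For a function $\psi$ with $|\psi|\le1$, set $h(w,u)=2\cdot1\{u\le\psi(w)\}-1$. Then
$$E_vh(w,U_0)=\psi(w),\qquad E_v|h(w,U_0)-h(\tilde w,U_0)|=|\psi(w)-\psi(\tilde w)|.$$
In particular, Assumptions 1 and 3 hold.

**Proof of Proposition 3.1.** (i) Use Lemma A.2 with $R=\lfloor K/2\rfloor+1$ and any $\xi$, and set $\psi=\frac12e^{-2aR}\sigma_0\phi_z$. This function depends only on $B_{2R}$, so Assumption 4 holds. It does not depend on $w_0$ because $-z\in J$, so $\tau=0$. Lemma A.2(ii) gives $E[Y_0\mid W_{B_K}]=\frac12e^{-2aR}\varepsilon\sigma_0$. Hence $\tau^{dr}(g)=e^{-(2a+2b+\theta)R}$ for every $G$ and $g$. Since $2R\le K+2$, the claim follows.

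(ii) Let $\pi=P(W_0=1\mid W_{-0})$ and $\bar\pi=E[\pi\mid G=g]$. By Assumption 3,
$$\tau^{dr}(g)-\tau^*(g)=E[f\mid W_0=1,G=g]-E[f\mid W_0=0,G=g]=\frac{\operatorname{Cov}(f,\pi\mid G=g)}{\bar\pi(1-\bar\pi)}.$$
On $\{G=g\}$, $f$ varies by at most $Ae^{-aK}$. Also $|\pi-\bar\pi|\le Ae^{-bK}$ there, by Assumption 6 and martingale convergence. ∎

**Proof of Proposition 3.2.** Put $\delta=\frac12e^{-aR}$. Under $P_0$, take $W\sim\nu$ and $\psi=\varepsilon\delta\sigma_0$. Under $P_\xi$, take $W$ from Lemma A.2 and $\psi=\delta\sigma_0\phi_0$, which depends only on $B_R\setminus\{0\}$. These populations lie in $\mathcal P_{\rm const}$ and satisfy (i) and (ii). Since $Y_0$ is binary, Lemma A.2(ii)–(iii) give (iii).

For (iv), allow all treatments in $\Lambda=D+B_R$ to be observed, and let $M=D+B_L$. By Lemma A.2(i), at a cost $o(1)$ in total variation, uniformly in $\xi$, we may give $(W,Y_D)$ the density
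$$\prod_{i\in M}(1+\varepsilon\phi_i(w))\prod_{i\in D}(1+\delta y_i\sigma_i\phi_i(w))$$
with respect to $\nu$ and uniform signs $y$.

Suppose the patterns $(T_iw)_F$, $i\in M$, are distinct. For uniformly random $\xi$, the values $\phi_i(w)$ are then independent uniform signs. The density averages to $\prod_{i\in D}(1+\varepsilon\delta y_i\sigma_i)$, which is exactly the density under $P_0$.

The remaining distance is therefore at most the $\nu$-probability that two patterns coincide. For $i\ne i'$, the equalities $w_{i+j}=w_{i'+j}$, $j\in F$, form the edges of a forest. They hold together with probability $2^{-|F|}$. The union bound gives $|M|^22^{-|F|}\le9^dn^{-\theta}\to0$. ∎

### A.2 The minimax bounds

Call a quantity *negligible* if it is $O(n^{-\gamma})$ for some $\gamma>0$, uniformly over $\mathcal P$. Because $d\ge2$, a negligible quantity is $O(e^{-Cr_n})$ for every $C$.

**Proof of Lemma 4.1.** For a box $Q$, let $\Psi_Q=\sum\pm\log q_{Q'}$. The sum runs over all subsets of the $2d$ faces of $Q$. The box $Q'$ is what remains after deleting those faces, and the sign is $-1$ to the power of their number. Set $\log q_\emptyset=0$.

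In $\sum_{Q\subseteq\Lambda}\Psi_Q$, the coefficient of a nonempty $Q'$ is an alternating sum over subsets of those faces of $Q'$ that can be pushed outward within $\Lambda$. It vanishes unless $Q'=\Lambda$. Thus $\log q_\Lambda=\sum_{Q\subseteq\Lambda}\Psi_Q$.

If $Q$ has diameter above $k$, it has two opposite faces at distance above $k$. Group the terms of $\Psi_Q$ by which other faces are deleted. Each nonzero group has the form
$$\pm\log\frac{q(x_H\mid x_M,x_{H'})}{q(x_H\mid x_M)},$$
where $H$ and $H'$ are at distance above $k$. Apply the chain rule over the sites of $H$. By Assumptions 2 and 6, each site contributes at most $Ae^{-bk}/\eta$ in absolute value. Hence $|\Psi_Q|\lesssim e^{-bk}$.

There are at most $|B_S|^2\lesssim1$ boxes. Dropping those of diameter above $k$ proves the lemma. ∎

**Lemma A.3.** *The joint law of the $3N$ pairs $(X_i,\tilde Y_i)$ is within negligible total variation distance of that of i.i.d. copies of $(X,\tilde Y)$. Here $X=W_{B_S}$ and $\tilde Y$ is a random rounding of $h(W^{(S)},U_0)$.*

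**Proof.** Replace each $Y_i$ by $h((T_iW)^{(S)},U_i)$. The roundings can be coupled so that any of them changes with probability at most $nAe^{-aS}$.

Each pair now takes at most $2^{|B_S|+1}$ values. It depends only on $(W,U)$ in $i+B_S$ and on independent randomness. Assumption 5 also bounds covariances of $[0,1]$-valued functions, by integrating over level sets, so the extra randomness is harmless. Summing over the values of one pair, making it independent of all earlier pairs costs at most
$$2^{|B_S|+1}An\exp\{-c(\log^{2d+1}n-2S)\}.$$
Since $|B_S|=O(\log^{2d}n)$, the total cost is negligible. ∎

The estimators are bounded, so I treat the pairs as i.i.d. from now on. Regard $f$ as a function of $x'$ by filling in zeros, and put $f_r(x')=f(x^{(r)})$. Then $|f|\le1$ and $|f-f_r|\le Ae^{-ar}$. Moreover, $E[\tilde Y\mid X]=f(X')$ when $X_0=0$. In $\mathcal P_{\rm const}$, it equals $\tau+f(X')$ when $X_0=1$.

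**Lemma A.4.** *Suppose step 2 is run with $k\ge1$ and $(k+1)^d\le(1-\theta)\log_2n$. Except with negligible probability, $p(\mathcal A^c)$ and $q(\mathcal A^c)$ are negligible and $|\log(p/q)|\lesssim e^{-bk}$ on $\mathcal A$.*

**Proof.** There are $\lesssim n^{1-\theta}$ cells $(Q,x_Q)$. By Bernstein's inequality and a union bound, except with negligible probability, $|\hat p_Q^{1/2}-p_Q^{1/2}|\lesssim n^{-1/2}$ in all of them. Since $p\in\mathcal Q$, we also have $|q_Q^{1/2}-p_Q^{1/2}|\lesssim n^{-1/2}$.

In cells with $q_Q\ge n^{-1+\theta/2}$, this gives $|\log(p_Q/q_Q)|\lesssim n^{-\theta/4}$. The other cells have total mass $\lesssim n^{-\theta/2}$ under both laws. Now apply Lemma 4.1 to $p$ and $q$ with $\Lambda=B_S$. ∎

**Proof of Theorem 4.2.**

*Lower bound.* By Proposition 3.2, the risks of any estimator under $P_0$ and under the mixture sum to at least $(1-o(1))e^{-(a+2b+\theta)R}$. In that proposition, $R/r_n\to\{(2+\theta)/(2-6\theta)\}^{1/d}$. Let $\theta\downarrow0$.

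For the upper bound, take $R$ as in Section 4, so that $R/r_n\to(1-\theta/2)^{1/d}$. It suffices to prove the stated bound for (1). Before truncation, $\hat\tau-\tau=\Gamma_1/\Gamma_0$, where
$$\Gamma_0=N^{-2}\sum_{i,j}\lambda_{ij},\qquad\Gamma_1=N^{-2}\sum_{i,j}\lambda_{ij}(\tilde Y_i-\tilde Y_j-\tau).$$

*Upper bound for $b=0$.* Let $\chi=\sum_xp_{B_R}(x)^2\ge n^{-2+\theta}$, where the sum is over patterns on $B_R$. Overlap gives $E\Gamma_0\ge\eta\chi/2$, and Assumption 4 gives $|E\Gamma_1|\le Ae^{-aR}E\Gamma_0$. Since $\sum_xp_{B_R}(x)^3\le\chi^{3/2}$, both two-sample U-statistics have variance at most $C(\chi^{3/2}/N+\chi/N^2)$. Divided by $\chi^2$, this is negligible. Chebyshev's inequality and truncation give the bound.

*Upper bound for $b>0$.* Since $2(2/3)^d\le8/9<1-\theta$, Lemma A.4 applies for large $n$. Condition on a first subsample for which its conclusion holds. Put
$$\zeta=e^{-4bR/3},\qquad s=R+t,\qquad u=\frac{p\,1_{\mathcal A}}q-1,\qquad u_w(x')=u(w,x'),\quad w\in\{0,1\}.$$
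Unmarked norms and inner products are those of $L^2(\mu)$. For large $n$,
$$p(x)\omega(x)=\mu(x')(1+u(x)),\qquad|u|\le1,\qquad\|u_w\|\lesssim\zeta.$$

*Step 1: variance.* Since $p\omega^2\le2\mu/\eta$, each summand of $\Gamma_0$ or $\Gamma_1$ has second moment at most
$$C\sum_{x',y'}\mu(x')\mu(y')\Pi(x',y')^2=C\dim V\lesssim n^{2-\theta}.$$
The conditional mean of a summand of $\Gamma_1$ given observation $i$ is
$$W_i\,\omega(X_i)\big\{(\tilde Y_i-\tau)\Pi(1+u_0)-\Pi((1+u_0)f)\big\}(X_i').$$
Its second moment is bounded, because $\Pi$ is a contraction. The same holds given observation $j$, and for $\Gamma_0$. Both variances are thus at most $C(1/N+\dim V/N^2)$, which is negligible.

*Step 2: means.* Since $\Pi1=1$, we have $E\Gamma_0=\langle1+u_1,\Pi(1+u_0)\rangle=1+o(1)$. Also,
$$\begin{aligned}E\Gamma_1&=\langle(1+u_1)f,\Pi(1+u_0)\rangle-\langle1+u_1,\Pi((1+u_0)f)\rangle\\&=\langle u_1,\,f\,\Pi u_0-\Pi(fu_0)\rangle+\langle u_1-u_0,(\mathrm{Id}-\Pi)(f-f_s)\rangle+\langle u_1-u_0,(\mathrm{Id}-\Pi)f_s\rangle.\end{aligned}\tag{A.3}$$
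I show that each of these three terms is $\lesssim e^{-(a+2b)R}$ in absolute value.

*Step 3: the first two terms.* If $t\le R$, every window $j+B_R$ with $j\in B_t$ contains $B_{R-t}$. Multiplication by $f_{R-t}$ is then a self-adjoint operator that preserves $V$, so it commutes with $\Pi$. We may therefore replace $f$ by $f-f_{R-t}$ in the first term. That term is at most
$$2Ae^{-a(R-t)}\|u_0\|\|u_1\|\lesssim e^{-aR+2bR/3-8bR/3}=e^{-(a+2b)R}.$$
If $t>R$, the same bound follows from $|f|\le1$.

The second term is $\lesssim\zeta e^{-a(R+t)}\le e^{-(a+2b)R}$.

*Step 4: the third term.* The function $(\mathrm{Id}-\Pi)f_s$ depends only on $B_s\setminus\{0\}$ and is orthogonal to $V$. Its norm is at most $Ae^{-aR}$, since $f_R\in V$. It remains to show that
$$\operatorname{dist}\big(E_\mu[u_w\mid x_{B_s\setminus\{0\}}],\,V\big)\lesssim e^{-2bR}.\tag{A.4}$$
Let $\rho=p_{B_s}/q_{B_s}$ and $\bar u=(p/q-1)1_{\mathcal A}$, so that $|\bar u|\lesssim\zeta$ everywhere. I make four comparisons.

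- The norm $\|u_w-\bar u_w\|$ is negligible, because $q(\mathcal A^c)$ is.

- Consider the $q$-law of $x'$ given $x_{B_s}$, with $x_0=w$. Relative to the $\mu$-law of $x'$ given $x_{B_s\setminus\{0\}}$, it has density $q(w\mid x')/q(w\mid x_{B_s\setminus\{0\}})=1+O(e^{-bs})$. Hence
$$\big|E_\mu[\bar u_w\mid x_{B_s\setminus\{0\}}]-E_q[\bar u\mid x_{B_s}]\big|\lesssim\zeta e^{-bs}\le e^{-2bR}.$$

- We have $\rho-1=E_q[p/q-1\mid x_{B_s}]$ and $E_q|p/q-1-\bar u|\le p(\mathcal A^c)+q(\mathcal A^c)$. By Markov's inequality, $\rho-1-E_q[\bar u\mid x_{B_s}]$ is negligible outside a set of negligible $q$-probability. On that set, $|\log\rho|\le|B_s|\log(1/\eta)\lesssim1$. Expanding the logarithm elsewhere gives
$$\big\|E_q[\bar u\mid x_{B_s}]-\log\rho\big\|_{L^2(q)}\lesssim\zeta^2\le e^{-2bR}.$$
By overlap, the same bound holds in $L^2(\mu)$ at $x_0=w$.

- Every box of diameter at most $2R$ inside $B_s$ lies in some $j+B_R$ with $j\in B_t$. Lemma 4.1, applied to $p$ and $q$ with $\Lambda=B_s$ and diameter $2R$, gives $\operatorname{dist}(\log\rho(w,\cdot),V)\lesssim e^{-2bR}$.

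The triangle inequality proves (A.4). Finally, $E|\hat\tau-\tau|\le2E|\Gamma_1|+4P(\Gamma_0<1/2)$, and Steps 1–4 complete the proof. ∎

**Proof of Theorem 4.3.** The lower bound follows from Theorem 4.2, since $\tau^*(g)=\tau$ on $\mathcal P_{\rm const}$.

For the upper bound, let $R$ be the largest integer with $|B_R|\le(1-\theta)\log_2n$. Run steps 1 and 2 of Section 4 with $k=2R$, for any $b\ge0$. Let $o_q(x')=q(1,x')/q(0,x')$, and define $o_p$ likewise. Let $\hat f(x')$ be the mean of $\tilde Y_i$ over untreated $i\in I_2$ that match $x'$ on $B_R\setminus\{0\}$, or zero if there are none. With $G_i$ the exposure of unit $i$, use the truncated version of
$$\frac{\sum_{i\in I_3}1\{G_i=g\}\{W_i-(1-W_i)o_q(X_i')\}\{\tilde Y_i-\hat f(X_i')\}}{\sum_{i\in I_3}1\{G_i=g\}W_i}.$$

Given the first two subsamples, the summands are bounded and i.i.d. Overlap bounds $P(W_0=1,G=g)$ away from zero, so the sampling error is negligible. Up to $O(e^{-aS})$, a summand of the numerator has mean
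$$P(W_0=1,G=g)\,\tau^*(g)+E\big[1\{G=g\}(1-X_0)(o_p-o_q)(f-\hat f)\big].$$

Both odds lie in $[\eta,1/\eta]$. By Lemma A.4, $|o_p-o_q|\lesssim e^{-2bR}$ whenever $(0,x')$ and $(1,x')$ both belong to $\mathcal A$. By overlap, this fails with negligible probability.

An untreated cell of probability $\upsilon$ has its mean estimated with expected absolute error at most $C(N\upsilon)^{-1/2}$. Summing over cells and using the Cauchy–Schwarz inequality gives
$$E\big[(1-X_0)|f-\hat f|\big]\le Ae^{-aR}+C(2^{|B_R|}/N)^{1/2}.$$
The last term is negligible, so the risk is $\lesssim e^{-(a+2b)R}$. Since $R/r_n\to\{(1-\theta)/2\}^{1/d}$, letting $\theta\downarrow0$ finishes the proof. ∎
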